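# A dimension-free reverse Brunn–Minkowski inequality for parallel sets with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_r$ denote the Euclidean $r$-parallel set of $A\subseteq\mathbb R^d$, let $B$ be the unit ball, and let $\lambda$ be volume. We prove that all nonempty compact sets $K,L\subseteq\mathbb R^d$ satisfy
$$\lambda\big((K\oplus L)_r\big)\,\lambda(rB)\le C_0\,\lambda(K_r)\,\lambda(L_r),$$
where $C_0$ is a universal constant. Thus, among compact $r$-parallel sets, a single ball has the largest relative growth under Minkowski addition of any given compact set, up to the factor $C_0$. No convexity is assumed. The earlier bound, due to Jog, is exponential in $d$. We show that the optimal constant is $1$ when $d\ge2$ and one of the sets lies in a plane. We also prove a sharp reverse entropy power inequality, for Rényi entropies of every order in $(0,\infty)$, for Gaussian smoothings of bounded random vectors. As an application, we bound the volume that an adversary gains by combining a Euclidean perturbation with a perturbation of any other shape.

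## 1 Introduction

How large can the Minkowski sum of two sets be? The Brunn–Minkowski inequality bounds $\lambda(K\oplus L)$ from below in terms of $\lambda(K)$ and $\lambda(L)$. No such bound holds from above, since two null sets can add up to a cube. Milman [1] reversed the inequality for convex bodies in a suitable position, at the cost of a factor $e^{O(d)}$ in volume. Jog [2] proposed replacing convexity by the following condition.

**Definition 1.** For $r>0$, the $r$-parallel set of a compact set $A\subseteq\mathbb R^d$ is $A_r=A\oplus rB$, where $B$ is the Euclidean unit ball.

Jog proved that
$$\lambda(K_r\oplus L_r)\,\lambda(rB)\le 2^{4d}\,\lambda(K_r)\,\lambda(L_r).\tag{1}$$
He also bounded the surface area of a parallel set in terms of its volume, again with an exponential constant, and asked about the true role of the dimension in such reverse inequalities. For surface area, Nayar [3] showed that the ratio of surface area to volume is largest for a single ball. This is the infinitesimal form of the inequality
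$$\frac{\lambda(K_r\oplus L)}{\lambda(K_r)}\le\frac{\lambda(rB\oplus L)}{\lambda(rB)}\qquad\text{for }L=\delta B,\tag{2}$$
which goes back to Kneser [4] (see also Stachó [5]). We ask whether the ball remains extremal in (2) when $L$ is an arbitrary set.

The same question arises in the theory of sumsets. Consider the Plünnecke–Ruzsa type inequality
$$\lambda(D)\,\lambda(D\oplus K\oplus L)\le c\,\lambda(D\oplus K)\,\lambda(D\oplus L).\tag{3}$$
Its analogue for Shannon entropy holds with no loss (Madiman [6]). Ruzsa [7] proved a version for volume in which $D$ is replaced on the left by an unspecified subset. Inequality (3) itself behaves quite differently. For three convex bodies, Bobkov and Madiman [8] obtained $c=3^d$. Fradelizi, Madiman, and Zvavitch [9] improved this to $((1+\sqrt5)/2)^d$, and showed that $c$ must be at least $(4/3-o(1))^d$. Recent functional versions also have exponential constants [10]. When $D$ is a ball, $c=1$ is known if $K$ is convex and $L$ is a zonoid; see [9] and the mixed volume inequalities of Böröczky and Hug [11]. For arbitrary $K$ and $L$, we know of no bound in the literature that is subexponential in $d$.

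Our main result is that the dimension plays no role when $D$ is a ball.

**Result 1** (Formal statement in Theorem 2). There is a universal constant $C_0$ such that, for all $d\ge1$, all $r>0$, and all nonempty compact $K,L\subseteq\mathbb R^d$,
$$\frac{\lambda(K_r\oplus L)}{\lambda(K_r)}\le C_0\,\frac{\lambda(rB\oplus L)}{\lambda(rB)}.$$

Taking $K$ to be a point shows that this is optimal up to the factor $C_0$, for every $d$, $r$, and $L$. Our value of $C_0$ is large, and we do not determine whether $C_0=1$ is admissible in general. We do obtain exact constants in two cases.

**Result 2** (Formal statement in Theorem 3). If $d\ge2$ and $L$ lies in a plane, then Result 1 holds with $C_0=1$. For arbitrary compact sets, the optimal constant in (1) is $2^d$.

Jog also asked whether a sharp entropic analogue of (1) holds for Gaussian-smoothed random vectors. We prove one for Rényi entropies.

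**Result 3** (Formal statement in Theorem 4). If $X,Y,Z$ are independent, $X$ and $Y$ are bounded, and $Z$ is an isotropic Gaussian, then for every order $\alpha\in(0,\infty)$,
$$h_\alpha(X+Y+Z)+h_\alpha(Z)\le h_\alpha(X+Z)+h_\alpha(Y+Z).$$

To prove Result 1, we rotate $L$ into a second copy of $\mathbb R^d$, which turns $K\oplus L$ into $K\times L$. Two tools come from work on the Kneser–Poulsen conjecture: differentiation along moving Voronoi walls is due to Csikós [12], and the use of a motion in extra dimensions is due to Bezdek and Connelly [13]. Unlike the motions in that work, ours does not increase all pairwise distances, but we show that it does increase those between Voronoi neighbors.

The main difficulty is to return from $\mathbb R^{2d}$ to $\mathbb R^d$ without losing a power of $d$. Two new facts make this possible. The comparison survives a sharp cutoff in the extra coordinates (Theorem 1). Also, every finite set can be split into pieces with regular volume growth, at a total cost that does not depend on the number of pieces (Proposition 3).

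Section 2 presents two puzzles containing the elementary geometry that we need. Sections 3 and 4 prove the comparison and the decomposition. Section 5 proves Results 1–3, Section 6 gives the application, and Section 7 lists open problems.

**Notation:**

- $K\oplus L=\{a+b: a\in K,\ b\in L\}$, and $\omega_d$ is the volume of the unit ball of $\mathbb R^d$.
- $|\cdot|$ is the Euclidean norm, $B(a;r)$ is the closed ball with center $a$ and radius $r$, and $\operatorname{dist}(x,S)$ is the distance from $x$ to $S$.
- For a finite set $S\subseteq\mathbb R^d$ and a *squared* radius $s>0$, we write
$$F_S(s)=\lambda(S_{\sqrt s}),\qquad f_S(s)=s^{-d/2}F_S(s).$$
Both functions vanish if $S$ is empty.

## 2 Two puzzles about discs

The solutions below are valid in every dimension.

**Parallelogram puzzle:** A circle with center $z$ passes through the vertices $0$ and $v+w$ of a possibly degenerate parallelogram. Neither $v$ nor $w$ lies strictly inside the circle. Show that the angle at $0$ is not acute. More precisely, show that $M=z-(v+w)/2$ satisfies
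$$|\langle M,v\rangle|\le-\tfrac12\langle v,w\rangle.\tag{4}$$

**Solution:** Expanding $|z|^2\le|z-v|^2$ gives $\langle M,v\rangle\le-\frac12\langle v,w\rangle$. Expanding $|z-v-w|^2\le|z-w|^2$ gives $\langle M,v\rangle\ge\frac12\langle v,w\rangle$. $\square$

**Exposure puzzle:** Discs of a common radius $r$ are centered at a point $a$ and at the points of a finite set $S$. Show that the fraction of $B(a;r)$ left uncovered by the other discs cannot increase with $r$.

**Solution:** After rescaling, the uncovered part is
$$\{y\in B: |y-(b-a)/r|>1\text{ for all }b\in S\}.$$
The function $t\mapsto|y-t(b-a)|$ is convex and is at most $1$ at $t=0$. Once it exceeds $1$, it stays above $1$ for all larger $t$. Hence the displayed set shrinks as $r$ grows. $\square$

**Lemma 1.** If $S\subseteq A$ are finite, then $f_A-f_S$ is nonincreasing. In particular, $f_A$ is nonincreasing, $F_A$ is locally Lipschitz on $(0,\infty)$, and $F_A'(s)\le\frac{d}{2s}F_A(s)$ almost everywhere.

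*Proof.* Add the points of $A\setminus S$ one at a time and apply the exposure puzzle. The other claims follow by taking $S=\emptyset$ and using that $F_A$ is nondecreasing. $\square$

The monotonicity of $f_A$ is Kneser's inequality (2).

## 3 Comparing Minkowski sums with Cartesian products

**Theorem 1.** Let $H$ be a linear subspace of $\mathbb R^d$, and let $K\subseteq\mathbb R^d$ and $L\subseteq H$ be finite and nonempty. Let $\varphi,\chi:[0,\infty)\to[0,\infty)$ be continuous, with $\varphi$ compactly supported and $\chi$ nonincreasing. Then
$$\begin{aligned}&\int_{\mathbb R^d\times H}\varphi\big(\operatorname{dist}(x,K\oplus L)^2+|y|^2\big)\,\chi(|y|^2)\,dx\,dy\\&\qquad\le\int_{\mathbb R^d\times H}\varphi\big(\operatorname{dist}(x,K)^2+\operatorname{dist}(y,L)^2\big)\,\chi\big(\operatorname{dist}(y,L)^2\big)\,dx\,dy.\end{aligned}\tag{5}$$

*Proof.* For $\theta\in[0,\pi/2]$, consider the centers
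$$c_{ab}=(a+b\cos\theta,\ b\sin\theta)\in\mathbb R^d\times H,\qquad a\in K,\ b\in L.$$
For $Z=(Z_1,Z_2)$, put $p(Z)=\varphi(|Z|^2)\chi(|Z_2|^2)$. Let $c_\theta(z)$ be a center nearest to $z$, and define
$$\Psi(\theta)=\int p\big(z-c_\theta(z)\big)\,dz.$$
The two sides of (5) are $\Psi(0)$ and $\Psi(\pi/2)$. For each $\theta_0$, almost every $z$ has a unique nearest point in the set of centers, and for such $z$ we have $c_\theta(z)\to c_{\theta_0}(z)$ as $\theta\to\theta_0$. By dominated convergence, $\Psi$ is continuous. It therefore suffices to prove that $\Psi'\ge0$ on $(0,\pi/2)$.

On this interval the centers are distinct, and $\Psi=\sum_{a,b}\int_{U_{ab}}p$, where
$$U_{ab}=\big\{Z:\langle Z,\delta\rangle\le|\delta|^2/2\ \text{ for all }\delta=c_{a'b'}-c_{ab}\big\}$$
is the Voronoi cell of $c_{ab}$, translated to the origin. The hyperplanes defining $U_{ab}$ are distinct, so any two meet in a set of zero surface measure. Moving them one at a time shows that $\int_{U_{ab}}p$ is differentiable, and that its derivative is the boundary integral of $p$ times the outward normal speed. At a point $Z$ of the wall associated with $\delta$, this speed is $\langle\delta-Z,\dot\delta\rangle/|\delta|$, where the dot denotes $d/d\theta$.

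Consider a point $z$ on the wall between the cells of $c_{ab}$ and $c_{a'b'}$. Write
$$M=(M_1,M_2)=z-\tfrac12(c_{ab}+c_{a'b'}),\qquad p_\pm=p(M\pm\delta/2).$$
Then $M\perp\delta$. The combined contribution of the two cells at $z$ is $J/|\delta|$, where
$$J=\tfrac12(p_++p_-)\langle\delta,\dot\delta\rangle-(p_+-p_-)\langle M,\dot\delta\rangle.$$
We claim that $J\ge0$. Set $\xi=a'-a$, $\eta=b'-b$, and $\kappa=-\langle\xi,\eta\rangle$. We have
$$\delta=(\xi+\eta\cos\theta,\ \eta\sin\theta),\qquad\dot\delta=(-\eta\sin\theta,\ \eta\cos\theta),\qquad\langle\delta,\dot\delta\rangle=\kappa\sin\theta.$$
Using $\langle M,\delta\rangle=0$ to eliminate $\langle M_1,\eta\rangle$, we get
$$\langle M,\dot\delta\rangle=\langle M_1,\xi\rangle\tan\theta+\frac{\langle M_2,\eta\rangle}{\cos\theta}.$$
We make two observations.

1. The centers $c_{ab},c_{a'b},c_{ab'},c_{a'b'}$ form a parallelogram with sides $v=(\xi,0)$ and $w=(\eta\cos\theta,\eta\sin\theta)$. No center is closer to $z$ than $c_{ab}$ and $c_{a'b'}$, so (4) gives $|\langle M_1,\xi\rangle|\le\frac12\kappa\cos\theta$. In particular, $\kappa\ge0$.
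2. The vectors $M+\delta/2$ and $M-\delta/2$ have the same norm. The squared norms of their second components differ by $2\langle M_2,\eta\rangle\sin\theta$. Since $\chi$ is nonincreasing, $(p_+-p_-)\langle M_2,\eta\rangle\le0$.

Together they yield
$$J\ge\tfrac12\kappa\sin\theta\,\big(p_++p_--|p_+-p_-|\big)\ge0.\qquad\square$$

We shall use Theorem 1 in the following form. Because of the cutoff $\chi$, the bound involves $F_P(s)$ only for $s\ge1-u$.

**Proposition 1.** Let $P,Q\subseteq\mathbb R^d$ be finite, and let $T\in[1,2]$, $u\in(0,1/2]$, and $\beta\in\mathbb R$. Suppose that $F_Q(t)\le Ue^{\beta(t-T)}$ for $0<t\le T$. Define
$$g(x)=(1-u)^{-d/2}e^{-\beta x}F_P(1-u+x).$$
Then
$$\omega_dF_{P\oplus Q}(1)\le4UT^{-d/2}\left[\frac{g(0)}{d\,u}+\frac1u\int_0^Tg(x)\,dx\right].\tag{6}$$

*Proof.* We may assume that $P$ and $Q$ are nonempty. Let $R=T+1-u$. By approximation from above, (5) holds for $P$ and $Q$ with $H=\mathbb R^d$, $\varphi=\mathbb 1_{[0,R]}$, and $\chi=\mathbb 1_{[0,T]}$.

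Its left side equals
$$\frac{d\,\omega_d}2\int_0^TF_{P\oplus Q}(R-t)\,t^{d/2-1}\,dt.$$
For $t\in[T-u,T]$ we have $R-t\le1$, so Lemma 1 gives $F_{P\oplus Q}(R-t)\ge(R-t)^{d/2}F_{P\oplus Q}(1)$. On the same interval, $t\le2$, and $t(R-t)\ge T(1-u)$ by concavity. Hence the left side is at least
$$\frac{d\,u}4\,\big(T(1-u)\big)^{d/2}\,\omega_dF_{P\oplus Q}(1).$$

The right side of (5) equals
$$F_Q(T)F_P(1-u)+\int_0^TF_Q(T-x)\,F_P'(1-u+x)\,dx.$$
By Lemma 1, $F_P'(s)\le d\,F_P(s)$ for almost every $s\ge1/2$. So the right side is at most $U(1-u)^{d/2}\big[g(0)+d\int_0^Tg\big]$. Comparing the two bounds proves (6). $\square$

## 4 Decomposing a set by its volume growth

Proposition 1 requires control of $F_P$ and $F_Q$ on both sides of a given radius. If $\log F_S$ were concave, a tangent line would provide it. Concavity can fail, because different parts of $S$ dominate at different radii. The next proposition assigns a separate slope to each point. It rests on the log-concavity of cell volumes in a power diagram, a fact familiar from semi-discrete optimal transport [14].

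**Proposition 2.** Let $S\subseteq\mathbb R^d$ be finite and let $s_0>0$. There are numbers $\beta(a)>0$, $a\in S$, called the *slopes of $S$ at $s_0$*, such that for every $\beta>0$,
$$\begin{aligned}F_{\{a:\beta(a)\ge\beta\}}(s)&\le F_S(s_0)\,e^{\beta(s-s_0)}&&\text{for }0<s\le s_0,\\F_{\{a:\beta(a)\le\beta\}}(s)&\le F_S(s_0)\,e^{\beta(s-s_0)}&&\text{for }s\ge s_0.\end{aligned}$$

*Proof.* For $w\in\mathbb R^S$, define the cells
$$D_a(w)=\big\{x:\ |x-a|^2\le w_a,\ \text{ and }\ |x-a|^2-w_a\le|x-b|^2-w_b\text{ for all }b\in S\big\}.$$
Up to null sets, they partition $\Omega(w)=\bigcup_a\{x:|x-a|^2\le w_a\}$. The constraints defining $D_a(w)$ are jointly convex in $(x,w)$. By the Brunn–Minkowski inequality, the function
$$G_a(h)=\log\lambda\big(D_a(s_0\mathbf 1+h)\big)-\log\lambda\big(D_a(s_0\mathbf 1)\big)$$
is concave on $\mathbb R^S$, with values in $[-\infty,\infty)$. It is finite near $0$, because there the cell contains a neighborhood of $a$. Choosing a supergradient at $0$ for each $a$, we obtain a matrix $\Gamma$ such that
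$$G_a(h)\le(\Gamma h)_a\qquad\text{for all }a\in S,\ h\in\mathbb R^S.\tag{7}$$

For $b\ne a$, lowering $w_b$ can only enlarge $D_a$. Thus (7) gives $\Gamma_{ab}\le0$.

Next, take $w_a=N-|a|^2$ with $N$ large. Then
$$|x-a|^2-w_a=2|x/2-a|^2+|x|^2/2-N,$$
so $D_a(w)\supseteq2D_a(s_0\mathbf 1)$ for all $a$. The vector $h=w-s_0\mathbf 1$ therefore has positive entries, and so does $\Gamma h$, by (7).

Write $\Gamma=\Gamma_0-\Gamma_1$, where $\Gamma_0$ is the diagonal part. Then $\Gamma_1$ has nonnegative entries, $\Gamma_0$ has positive diagonal, and $\Gamma_0^{-1}\Gamma_1h<h$ entrywise. Hence the series $\sum_{j\ge0}(\Gamma_0^{-1}\Gamma_1)^j\Gamma_0^{-1}$ converges to $\Gamma^{-1}$, and $m=\Gamma^{-1}\mathbf 1$ has positive entries. Applying (7) to $\tau m$, exponentiating, and summing over the cells, we obtain
$$\lambda\big(\Omega(s_0\mathbf 1+\tau m)\big)\le e^\tau F_S(s_0)\qquad\text{for all }\tau\in\mathbb R.$$

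Set $\beta(a)=1/m_a$ and $\tau=\beta(s-s_0)$. In both cases of the statement, each selected point satisfies $s\le s_0+\tau m_a$. Its ball $B(a;\sqrt s)$ therefore lies in $\Omega(s_0\mathbf 1+\tau m)$. $\square$

Proposition 2 bounds each piece by the volume of the whole set, so summing over many pieces would lose a factor depending on $d$. We avoid this by removing one piece at a time, and computing new slopes at a new radius after each removal.

**Proposition 3.** Let $A\subseteq\mathbb R^d$ be finite and let $0<u_0\le1/(4\sqrt d)$. Put $u_k=2^{-k}u_0$, and let $N\ge0$ be the least index with $u_N\le2/d$. There are a partition $A=P_0\cup\dots\cup P_N$ and numbers $W_1,\dots,W_N\ge0$ such that
$$F_{P_0}(s)\le e^3F_A(1)\,s^{d/2}\qquad\text{for }s\ge1-u_0,\tag{8}$$
$$F_{P_k}(s)\le W_k\exp\Big(\Big(\frac d2-\frac1{2u_k}\Big)(s-1)\Big)\qquad\text{for }s\ge1-u_k,\ 1\le k\le N,\tag{9}$$
$$\sum_{k=1}^NW_k\le6(e^4+e)\,F_A(1).\tag{10}$$

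*Proof.* Let $S_0=A$. For $k<N$, put $\gamma_k=d/2-1/u_k$, which is positive. Let $P_k$ consist of the points of $S_k$ whose slope, computed for $S_k$ at $1+u_k$, exceeds $\gamma_k$. Let $S_{k+1}=S_k\setminus P_k$. Finally, set $P_N=S_N$. Define
$$V_k=f_{S_k}(1+u_k),\qquad0\le k\le N.$$

*The removed piece.* Write $u=u_k$. Since $u\le1/(4\sqrt d)$,
$$\Big(\frac{1+u}{1-u}\Big)^{d/2}\le e^{d(u+u^3)}\le e^{d\,u+1}.$$
For $k<N$, Proposition 2 gives $F_{P_k}(1-u)\le e^{2-d\,u}F_{S_k}(1+u)$. The same inequality is trivial for $k=N$, because then $d\,u\le2$. Thus $f_{P_k}(1-u)\le e^3V_k$, and Lemma 1 gives
$$F_{P_k}(s)\le e^3V_k\,s^{d/2}\qquad\text{for }s\ge1-u_k.\tag{11}$$
As $V_0\le F_A(1)$, this proves (8).

*The remaining set.* For $k<N$ and $s\ge1+u_k$, Proposition 2 gives
$$F_{S_{k+1}}(s)\le V_k(1+u_k)^{d/2}e^{\gamma_k(s-1-u_k)}\le eV_k\,e^{\gamma_k(s-1)}.\tag{12}$$
For $k\ge1$, we have $P_k\subseteq S_k$ and $\gamma_{k-1}=d/2-1/(2u_k)$. Use (12), with index $k-1$, when $s\ge1+2u_k$. Use (11) and $s^{d/2}\le e^{d(s-1)/2}$ when $1-u_k\le s\le1+2u_k$. This proves (9) with
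$$W_k=e^4V_k+eV_{k-1}.$$

*The total cost.* Take $s=1+2u_k$ in (12). Since $\log(1+2u)\ge2u-2u^2$, we find
$$f_{S_{k+1}}(1+2u_k)\le e^{-1+d\,u_k^2}\,V_k\le V_k/2.$$
By Lemma 1, $f_{S_{k+1}}$ decreases by no more than $f_A$ on any interval. Therefore
$$V_{k+1}\le V_k/2+f_A(1+u_k/2)-f_A(1+2u_k).$$
The intervals $(1+u_k/2,\,1+2u_k)$ cover each point at most twice, so the differences of $f_A$ sum to at most $2F_A(1)$. Summing over $k$ and using $V_0\le F_A(1)$ gives $\sum_{k=0}^NV_k\le6F_A(1)$. This proves (10). $\square$

## 5 Reverse Brunn–Minkowski and entropy power inequalities

### 5.1 A dimension-free upper bound for $\lambda(K_r\oplus L)$

**Theorem 2.** There is a universal constant $C_0$ such that, for all $d\ge1$, all $r>0$, and all nonempty compact sets $K,L\subseteq\mathbb R^d$,
$$\lambda\big((K\oplus L)_r\big)\,\lambda(rB)\le C_0\,\lambda(K_r)\,\lambda(L_r).$$

*Proof.* It suffices to treat finite sets. Indeed, choose increasing finite subsets of $K$ and $L$ with dense unions, and let $r'>r$. The $r'$-parallel sets of their sums increase to a set containing $(K\oplus L)_r$. Apply the finite case at radius $r'$, pass to the limit, and then let $r'\downarrow r$.

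Assume now that $K$ and $L$ are finite and, by scaling, that $r=1$. Write $V_K=F_K(1)$ and $V_L=F_L(1)$. Below, $C$ denotes universal constants.

*Step 1: Sorting by slope.* Let
$$\Delta=\frac{\sqrt d}{24},\qquad\beta_\ell=\frac d2-\ell\Delta,\qquad n=\lceil12\sqrt d\rceil\le13\sqrt d,$$
so that $\beta_n\le0<\beta_{n-1}$. Using the slopes of $K$ at $1$, partition $K$ into
$$K^1=\{a:\beta(a)>\beta_1\},\qquad K^\ell=\{a:\beta_\ell<\beta(a)\le\beta_{\ell-1}\}\quad(2\le\ell\le n).$$
Put $K^{\ge\ell}=\bigcup_{j\ge\ell}K^j$, and do the same for $L$. Then
$$K\oplus L=\bigcup_{\ell=1}^n\big(K^{\ge\ell}\oplus L^\ell\big)\cup\big(L^{\ge\ell}\oplus K^\ell\big).$$
By symmetry, and since $\sum_{\ell\ge1}\ell^{3/2}e^{-\ell/48}<\infty$, it is enough to prove that
$$\omega_dF_{K^{\ge\ell}\oplus L^\ell}(1)\le C\,\ell^{3/2}e^{-\ell/48}\,V_KV_L.\tag{13}$$

Fix $\ell$, and write $A=K^{\ge\ell}$ and $Q=L^\ell$. We have
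$$F_A(s)\le V_Ke^{\beta_{\ell-1}(s-1)},\qquad F_Q(s)\le V_Le^{\beta_{\ell-1}(s-1)}\qquad\text{for }s\ge1.\tag{14}$$
This follows from Proposition 2 when $\ell\ge2$, and from Lemma 1 when $\ell=1$. Also,
$$F_Q(t)\le V_Le^{\beta_\ell(t-1)}\qquad\text{for }0<t\le1.\tag{15}$$
This follows from Proposition 2 when $\beta_\ell>0$, and is trivial otherwise.

*Step 2: The set $Q$.* Put $T=1+1/\sqrt d$ and $U=V_Le^{\beta_{\ell-1}(T-1)}$. Since $\beta_\ell<\beta_{\ell-1}$, inequalities (14) and (15) imply that $F_Q(t)\le Ue^{\beta_\ell(t-T)}$ for $0<t\le T$. Moreover, $\frac d2\log T\ge\frac{\sqrt d}2-\frac14$, so
$$UT^{-d/2}\le V_L\,e^{1/4-(\ell-1)/24}\le2V_L\,e^{-\ell/24}.$$

Apply Proposition 3 to $A$ with $u_0=1/(4\ell\sqrt d)$. The resulting scales satisfy $u_k\ge\min(u_0,1/d)$, and hence
$$\frac1{d\,u_k}\le52,\qquad(1-u_k)^{-d/2}\le e^{d(u_k+u_k^2)/2}\le e^{d\,u_k/2+1/32}.\tag{16}$$
Apply Proposition 1 to $P_k$ and $Q$, with $u=u_k$ and $\beta=\beta_\ell$. Denote the corresponding function by $g_k$, and the bracket in (6) by $I_k$. Summing over $k$ gives
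$$\omega_dF_{A\oplus Q}(1)\le8V_L\,e^{-\ell/24}\sum_{k=0}^NI_k.\tag{17}$$

*Step 3: The pieces with $k\ge1$.* From (9), (16), and $\ell\Delta\le1/(4u_k)$, we obtain for $x\ge0$
$$g_k(x)\le W_k\exp\Big(\frac12+\frac1{32}+\Big(\ell\Delta-\frac1{2u_k}\Big)x\Big)\le2W_k\,e^{-x/(4u_k)}.$$
Hence $I_k\le2W_k(52+4)$. By (10),
$$\sum_{k=1}^NI_k\le CV_K.\tag{18}$$

*Step 4: The piece with $k=0$.* Let $-u_0\le y\le2$. On this range $\log(1+y)\le y-y^2/6$, so (8) gives
$$F_{P_0}(1+y)\le e^3V_K\exp\Big(\frac d2\,y-\frac d{12}\,y^2\Big).$$
We also have
$$F_{P_0}(1+y)\le e^3V_K\exp(\beta_{\ell-1}y).$$
For $y\ge0$ this follows from (14). For $y<0$ it follows from the previous bound, since $\beta_{\ell-1}\le d/2$. The geometric mean of the two bounds, with weights $1/\ell$ and $1-1/\ell$, yields
$$F_{P_0}(1+y)\le e^3V_K\exp\Big(\beta_\ell y+2\Delta|y|-\frac d{12\ell}\,y^2\Big).$$
Substitute $y=x-u_0$ for $0\le x\le T$. Using (16) and $\ell\Delta u_0=1/96$, and completing the square, we get
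$$g_0(x)\le2e^3V_K\,e^{\ell/48}\exp\Big(-\frac d{12\ell}\Big(|y|-\frac{12\ell\Delta}d\Big)^2\Big).$$
Consequently,
$$I_0\le2e^3V_K\,e^{\ell/48}\Big(52+4\ell\sqrt d\cdot2\sqrt{12\pi\ell/d}\Big)\le C\,\ell^{3/2}e^{\ell/48}\,V_K.\tag{19}$$

Inserting (18) and (19) into (17) proves (13). $\square$

**Remark 1.** The ball cannot be replaced by an arbitrary convex body, because of the exponential lower bound for (3) in [9].

### 5.2 Sharp constants

**Theorem 3.** Let $K,L\subseteq\mathbb R^d$ be nonempty compact sets, and let $r>0$.

1. If $d\ge2$ and $L$ lies in a two-dimensional affine subspace, then $\lambda((K\oplus L)_r)\,\lambda(rB)\le\lambda(K_r)\,\lambda(L_r)$.
2. In general, $\lambda(K_r\oplus L_r)\,\lambda(rB)\le2^d\,\lambda(K_r)\,\lambda(L_r)$.

Both are equalities when $K$ and $L$ are points.

*Proof.* As in Theorem 2, we may assume that the sets are finite.

For part 1, we use the passage from $d+2$ to $d$ dimensions of Bezdek and Connelly [13]. Translate $L$ into a two-dimensional linear subspace $H$, and let $\nu$ be the measure on $[0,\infty)$ with $\nu([0,s])=\omega_ds^{d/2}$.

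For each $a\in K$, take the fraction of the sphere $\partial B(a;\sqrt s)$ that lies in the Voronoi cell of $a$, and let $n_K(s)$ be the sum of these fractions. The cells are convex, so $n_K$ is nonincreasing, and $F_K(R)=\int_0^Rn_K\,d\nu$. Define $n_L$ in the same way, but within the plane $H$. Since $\frac d2\,\omega_d=\pi\omega_{d-2}$, Fubini's theorem gives
$$F_L(R)=\int_0^R\omega_{d-2}(R-t)^{d/2-1}\,\pi\,n_L(t)\,dt=\int_0^Rn_L(R-s)\,d\nu(s).$$
With $\chi\equiv1$, inequality (5) becomes
$$\int_0^\infty\varphi(R)\,F_{K\oplus L}(R)\,dR\le\int_0^\infty\varphi(R)\int_0^Rn_K(s)\,n_L(R-s)\,d\nu(s)\,dR.$$
As $\varphi\ge0$ is arbitrary, for almost every $R$ we have
$$F_{K\oplus L}(R)\le\int_0^Rn_K(s)\,n_L(R-s)\,d\nu(s)\le\frac{F_K(R)\,F_L(R)}{\omega_dR^{d/2}}.$$
The last step is Chebyshev's inequality for a nonincreasing and a nondecreasing function. By continuity, the resulting bound holds for every $R>0$.

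Part 2 needs only a convolution argument. Write $(\mathbb 1_{rB}*\mathbb 1_{rB})(x)=\psi(|x|)$, where $\psi$ is nonincreasing and vanishes on $[2r,\infty)$. Then
$$(\mathbb 1_{K_r}*\mathbb 1_{L_r})(x)\ge\psi\big(\operatorname{dist}(x,K\oplus L)\big).$$
By Lemma 1, $\lambda((K\oplus L)_\rho)\ge\lambda(\rho B)\,\lambda((K\oplus L)_{2r})/\lambda(2rB)$ for $\rho\le2r$. Integrating over the level sets of $\psi$ gives
$$\lambda(K_r)\,\lambda(L_r)\ge\frac{\lambda((K\oplus L)_{2r})}{\lambda(2rB)}\int\psi(|x|)\,dx=2^{-d}\,\lambda(K_r\oplus L_r)\,\lambda(rB).\qquad\square$$

### 5.3 Upper bounds for $h_\alpha(X_r+Y_r)$

The Rényi entropy of order $\alpha\ne1$ of a density $q$ is $h_\alpha=\frac1{1-\alpha}\log\int q^\alpha$, and $h_1$ is the Shannon entropy. As in [2], $X_r$ denotes the sum of $X$ and an independent $\mathcal N(0,rI)$ vector.

**Theorem 4.** Let $X,Y,Z$ be independent random vectors in $\mathbb R^d$, with $X$ and $Y$ bounded and $Z\sim\mathcal N(0,rI)$. For every $\alpha\in(0,\infty)$,
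$$h_\alpha(X+Y+Z)+h_\alpha(Z)\le h_\alpha(X+Z)+h_\alpha(Y+Z).\tag{20}$$
Consequently, for independent $X_r$ and $Y_r$,
$$h_\alpha(X_r+Y_r)\le h_\alpha(X_r)+h_\alpha(Y_r)-h_\alpha(Z)+\frac d2\log2.\tag{21}$$
Both are equalities when $X$ and $Y$ are constant.

*Proof.* By scaling and by continuity in $\alpha$, assume that $r=1$ and $\alpha\ne1$. We combine our rotation with the velocity field of Aishwarya and Li [15].

Let $c=(X+Y\cos\theta,\,Y\sin\theta)$ for $\theta\in[0,\pi/2]$, and let $G$ be an independent standard Gaussian in $\mathbb R^{2d}$. Let $q$ be the density of $c+G$, and put $v(z)=\mathbb E[\dot c\mid c+G=z]$. Differentiating the Gaussian kernel gives $\partial_\theta q=-\operatorname{div}(qv)$ and
$$\operatorname{div}v(z)=\tfrac12\,\mathbb E_z\langle c'-c,\ \dot c'-\dot c\rangle=-\tfrac12\sin\theta\ \mathbb E_z\langle X'-X,\ Y'-Y\rangle.$$
Here $(X,Y)$ and $(X',Y')$ are independent draws from the conditional law given $c+G=z$.

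That law is a product measure multiplied by $e^{-\langle x,y\rangle\cos\theta}$. Exchanging $Y$ and $Y'$ changes the sign of $t=\langle X'-X,Y'-Y\rangle$ and multiplies the joint weight by $e^{t\cos\theta}$. So the configuration with $t\le0$ is always at least as heavy as its partner, and $\operatorname{div}v\ge0$.

The field $v$ and its divergence are bounded, and $q$ has Gaussian tails. Integration by parts gives
$$\frac d{d\theta}\int q^\alpha=(1-\alpha)\int q^\alpha\operatorname{div}v.$$
Thus $h_\alpha(c+G)$ is nondecreasing in $\theta$. Rényi entropy is additive over independent components, so comparing $\theta=0$ with $\theta=\pi/2$ gives (20).

By [15, Theorem 1.5], $h_\alpha(\Phi(W)+Z)\le h_\alpha(W+Z)$ whenever $\Phi$ is $1$-Lipschitz and $W$ is independent of $Z$ with a finite first moment. With $W=X+Y$ and $\Phi(w)=w/\sqrt2$, this says that $h_\alpha(X_r+Y_r)\le h_\alpha(X+Y+Z)+\frac d2\log2$. Now (21) follows from (20). $\square$

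**Remark 2.** For $\alpha=1$, the constant in (21) is $-\frac d2\log(\pi er)$, the value proposed in the last open problem of [2]. In that case (20) is already contained in [6]. The contribution of Theorem 4 is the range $\alpha\ne1$.

## 6 Application to adversarial perturbations

Suppose that an adversary may shift an input by a vector of Euclidean norm at most $r$. The inputs that can be moved into a compact decision region $A$ form the set $A_r$. If the adversary may also subtract a vector from a compact set $L$, this set becomes $A_r\oplus L$. The relative gain in volume is controlled by the mean half-width
$$w(L)=\mathbb E\max_{b\in L}\langle b,\Theta\rangle,$$
where $\Theta$ is uniform on the unit sphere.

**Corollary 1.** For all nonempty compact $A,L\subseteq\mathbb R^d$ and all $r>0$,
$$\lambda(A_r\oplus L)\le C_0\Big(1+\frac{w(L)}r\Big)^d\lambda(A_r).$$

*Proof.* Urysohn's inequality states that $\lambda(D)\le\omega_d\,w(D)^d$ for every convex body $D$ [16]. Applying it to the convex hull of $L_r$ gives $\lambda(L_r)\le\omega_d(r+w(L))^d$. Now use Theorem 2. $\square$

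Inequality (2) gives a bound of this form with the circumradius of $L$ in place of $w(L)$, and the circumradius can be larger by a factor of order $\sqrt d$. For example, the $\ell_1$-ball of radius $\epsilon$ has $w(L)\le\epsilon\sqrt{2\log(2d)/d}$. An additional $\ell_1$-budget of $\epsilon=r/\sqrt{2d\log(2d)}$ therefore increases the vulnerable volume by at most the factor $eC_0$, for every compact decision region. Inequality (2) gives a bounded factor only for $\epsilon=O(r/d)$.

## 7 Conclusion and open problems

We have shown that the normalized parallel volume $\lambda(K_r)/\lambda(rB)$ is submultiplicative under Minkowski addition of compact sets, up to a universal constant. The exponential loss in earlier reverse Brunn–Minkowski inequalities therefore disappears for Euclidean parallel sets, once both sides are measured at the same radius. Two questions remain.

**Open Problem 1.** Does Theorem 2 hold with $C_0=1$ in every dimension? By Theorem 3, it does when $d\ge2$ and one summand is planar.

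**Open Problem 2.** For which other convex bodies $D$ does (3) hold for all compact $K$ and $L$ with a dimension-free constant? The cube, which is the other body studied in [2], is a natural first case.
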